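\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\pr}{\mathrm{pr}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\convP}{\stackrel{P}{\to}}

\title{A short consistency proof for the extremal covariance\\ of functional data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Kim and Kokoszka that the sample extremal covariance of paired, regularly varying curves is consistent. One pointwise inequality deals at once with (i) the random threshold, (ii) ties at that threshold and (iii) the unboundedness of the inner product. The rest is a variance bound for bounded variables and a geometric series. The proof covers every tail index $\alpha>2$ and every intermediate sequence, including the range $2<\alpha\le4$, where the summands may have infinite variance.
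\end{abstract}

\section{Introduction}

When two quantities are recorded as daily curves, such as the returns on two assets or the temperatures at two sites, it is natural to ask whether their most extreme curves have similar shapes. Kim \& Kokoszka (2024) introduced an extremal covariance and an extremal correlation coefficient for this purpose. Their main result, Theorem~1, says that the extremal covariance is consistently estimated from the $k$ largest pairs of curves. In the revised version of their paper, its proof passes through eight lemmas and three propositions, and uses a Bernstein-type inequality.

This paper proves the same theorem in about one page, starting from the definition of regular variation. No assumption is added. The argument also avoids a variance bound in the original proof that can fail when $\alpha\le4$; see the end of Section~\ref{s:main}.

Averages over a random high threshold have been studied extensively. The standard route to their consistency is the one used for the Hill estimator by Resnick \& St\u{a}ric\u{a} (1998) and Resnick (2007, Theorems 4.1 and 4.2). It has four steps: (i) show that the tail empirical measure converges in a space of measures, (ii) deduce that the intermediate order statistic is consistent, (iii) rescale the measure by that order statistic, using a continuous mapping argument, (iv) pass to an unbounded integrand by truncation and a converging together theorem. Kim \& Kokoszka (2024) follow this route for the norms of the curves. For related consistency results see Ghosh \& Resnick (2010), Das \& Fasen-Hartmann (2018) and Kulik \& Soulier (2020, Ch.~9). Stupfler (2019) and Daouia et al.\ (2026) obtain limit distributions by comparing random with deterministic thresholds. Kulik et al.\ (2019) prove central limit theorems for unbounded integrands, under a growth condition that would here require $\alpha>4$. In Hilbert spaces, Cl\'emen\c{c}on et al.\ (2024) treat the covariance of the angular component, which is bounded.

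Turning to the proof, we keep step (ii) of the standard route and its idea of truncating at a high level, and we use a weak form of Karamata's theorem, proved below. None of these ingredients is new. The simplification comes from comparing the estimator directly with the average of one bounded function, supported on a fixed annulus. The error is then dominated by the average of one nonrandom function, and only the expectation of that average is needed. Step (i) reduces to a variance computation, and steps (iii) and (iv) to the single inequality \eqref{eq:key}. In particular, we need no convergence of random measures, no concentration inequality and no intermediate limit theorem for unbounded sums.

\section{Regular variation of pairs of curves}\label{s:RV}

Let $L^2$ be a separable Hilbert space of real functions. We equip $\B=L^2\times L^2$ with the norm $\|z\|=\|x\|\vee\|y\|$, where $z=(x,y)$, and write $\nu(f)=\int f\,d\nu$.

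We recall the $M_0$ convergence of Hult \& Lindskog (2006). The space $M_0$ consists of the Borel measures on $\B\setminus\{0\}$ that are finite on sets bounded away from $0$. In this space, $\nu_n\to\nu$ means that $\nu_n(A)\to\nu(A)$ whenever $A$ is a Borel set bounded away from $0$ with $\nu(\partial A)=0$. Call a Borel function $f$ a \emph{test function} for $\nu$ if it is bounded, vanishes near $0$ and is continuous $\nu$-almost everywhere. As for weak convergence, $\nu_n\to\nu$ implies $\nu_n(f)\to\nu(f)$ for every test function. Indeed, for $f\ge0$ we have $\nu_n(f>s)\to\nu(f>s)$ for all but countably many $s>0$, and we integrate over $s$ by bounded convergence.

\begin{definition}\label{d:RV}
A random element $Z=(X,Y)$ of $\B$ is regularly varying with index $-\alpha$ if, for some positive sequence $b(m)\to\infty$ and some nonzero $\mu\in M_0$,
\begin{equation}\label{eq:RV}
m\,\pr\{Z/b(m)\in\cdot\,\}\to\mu\quad\text{in }M_0,\qquad m\to\infty,
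\end{equation}
where $\mu(tA)=t^{-\alpha}\mu(A)$ for all $t>0$ and all Borel sets $A$.
\end{definition}

Like Kim \& Kokoszka (2024), we normalize so that $\mu(\|z\|>1)=1$. Then, for $r>0$ and $\alpha>2$,
\begin{equation}\label{eq:radial}
\mu(\|z\|>r)=r^{-\alpha},\qquad \mu(\|z\|=r)=0,\qquad
\int_{\|z\|>r}\|z\|^2\,\mu(dz)=\frac{\alpha}{\alpha-2}\,r^{2-\alpha}.
\end{equation}
The first identity is homogeneity, and the other two follow from it.

\section{Consistency of the extremal covariance and correlation}\label{s:main}

Let $Z_i=(X_i,Y_i)$, $1\le i\le n$, be the observations. Put $R=\|Z\|$ and $R_i=\|Z_i\|$, and let $R_{(k)}$ be the $k$th largest of $R_1,\ldots,R_n$. The extremal covariance and its estimator are
\[
\sigma_{XY}=\int_{\|z\|>1}\langle x,y\rangle\,\mu(dz),\qquad
\hat\sigma_{n,k}=\frac1k\sum_{i=1}^n\Big\langle\frac{X_i}{R_{(k)}},\frac{Y_i}{R_{(k)}}\Big\rangle I_{R_i\ge R_{(k)}}.
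\]
Estimators may be given any value when a denominator vanishes, since this will have probability tending to zero.

\begin{assumption}\label{a:main}
The $Z_i$ are independent copies of $Z$, which is regularly varying with index $-\alpha$, $\alpha>2$. The integers $k=k(n)$ satisfy $k\to\infty$ and $k/n\to0$.
\end{assumption}

These are the conditions of Kim \& Kokoszka (2024), except that we do not require $Z$ to have mean zero. The distribution of $R$ may have atoms.

All that we use about $h(z)=\langle x,y\rangle$ is that
\begin{equation}\label{eq:h}
h\text{ is continuous},\qquad h(tz)=t^2h(z)\quad(t>0),\qquad |h(z)|\le\|z\|^2 .
\end{equation}
For any such real function $h$, set
\[
\sigma(h)=\int_{\|z\|>1}h\,d\mu,\qquad
\hat\sigma_{n,k}(h)=\frac1k\sum_{i=1}^n h(Z_i/R_{(k)})\,I_{R_i\ge R_{(k)}}.
\]
The integral is finite by \eqref{eq:radial}. The following theorem is proved in Appendix~\ref{s:proof}, using one lemma from Appendix~\ref{s:pre}.

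\begin{theorem}\label{t:main}
If Assumption~\ref{a:main} holds, then $\hat\sigma_{n,k}(h)\convP\sigma(h)$ for every $h$ satisfying \eqref{eq:h}. In particular, $\hat\sigma_{n,k}\convP\sigma_{XY}$.
\end{theorem}

The functions $\|x\|^2$ and $\|y\|^2$ also satisfy \eqref{eq:h}. Denote the corresponding values of $\sigma(h)$ by $\sigma_X^2$ and $\sigma_Y^2$. They are positive when the marginals of $\mu$ are nondegenerate, as Kim \& Kokoszka (2024) assume. Three applications of Theorem~\ref{t:main} give the consistency of the extremal correlation coefficient.

\begin{corollary}
If Assumption~\ref{a:main} holds and $\sigma_X\sigma_Y>0$, then, with all sums taken over $\{i:R_i\ge R_{(k)}\}$,
\[
\hat\rho_{n,k}=\frac{\sum\langle X_i,Y_i\rangle}{(\sum\|X_i\|^2)^{1/2}(\sum\|Y_i\|^2)^{1/2}}
\convP\rho_{XY}=\frac{\sigma_{XY}}{\sigma_X\sigma_Y}.
\]
\end{corollary}

We close this section with a comment on the range $2<\alpha\le4$. In Section~B of their Supplementary material, Kim \& Kokoszka (2024) bound $E(\langle X/b,Y/b\rangle^2I_{R\ge b})$ by $E\{(R/b)^2I_{R\ge b}\}$, where $b$ is a deterministic threshold. The Cauchy--Schwarz inequality gives only the fourth power of $R/b$. To see that this matters, take $X=Y=\xi\phi$, where $\|\phi\|=1$ and $\xi$ is symmetric with $\pr(|\xi|>u)=u^{-\alpha}$ for $u\ge1$. If $2<\alpha\le4$, the first expectation is infinite and the second is finite. Their theorem is nevertheless true as stated. In the proof below, variances are taken only of bounded variables.

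\section{Discussion}

Independence enters the proof only through the variance in \eqref{eq:lln}, so pairwise independence is enough. The Hilbert space structure is not used, and $\B$ may be any separable Banach space. The degree $2$ in \eqref{eq:h} may be replaced by any $p\in[0,\alpha)$, with $h$ continuous away from $0$; one replaces $R^2$, $\|z\|^2$, $T^2$ and $4$ by $R^p$, $\|z\|^p$, $T^p$ and $2^p$, and adjusts the constants. Taking $p=0$ and $h(z)=\langle x,y\rangle/\|z\|^2$ shows that the angular estimator $\hat\gamma_{n,k}$ of Kim \& Kokoszka (2024) is consistent for every $\alpha>0$. The argument gives no rate of convergence, since a rate would require a condition on the speed of convergence in \eqref{eq:RV}.

\appendix

\section{A preliminary result}\label{s:pre}

The following bound is a weak form of Karamata's theorem (Bingham et al., 1987, Ch.~1). We include the usual dyadic argument so that the proof is self-contained.

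\begin{lemma}\label{l:tail}
Under Assumption~\ref{a:main}, there is a constant $C$ such that
\[
E(R^2I_{R>u})\le Cu^2\,\pr(R>u)\qquad\text{for all large }u.
\]
\end{lemma}

\begin{proof}
Let $m$ be the largest integer with $b(m)\le u$. As $u\to\infty$ we have $m\to\infty$, and by \eqref{eq:RV} and \eqref{eq:radial},
\[
\frac{\pr(R>2u)}{\pr(R>u)}\le\frac{\pr\{R>2b(m)\}}{\pr\{R>b(m+1)\}}\to2^{-\alpha}<\frac14 .
\]
So for some $q<1/4$ the left side is at most $q$ for all large $u$. For such $u$,
\[
E(R^2I_{R>u})\le\sum_{j\ge0}(2^{j+1}u)^2\,\pr(R>2^ju)\le4u^2\,\pr(R>u)\sum_{j\ge0}(4q)^j .\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{t:main} in Section~\ref{s:main}}\label{s:proof}

Put $b=b(\lfloor n/k\rfloor)$ and $T=R_{(k)}/b$. With $\delta_z$ the unit mass at $z$, let
\[
\hat\mu_n=\frac1k\sum_{i=1}^n\delta_{Z_i/b},\qquad \mu_n=E\hat\mu_n=\frac nk\,\pr(Z/b\in\cdot\,).
\]
By \eqref{eq:RV}, $\mu_n\to\mu$ in $M_0$. Hence, for every test function $f$ for $\mu$, independence gives
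\begin{equation}\label{eq:lln}
E\{\hat\mu_n(f)-\mu(f)\}^2\le k^{-1}\mu_n(f^2)+\{\mu_n(f)-\mu(f)\}^2\to0 .
\end{equation}
In particular, $\hat\mu_n(\|z\|\ge r)\convP r^{-\alpha}$ for each $r>0$. Since $T\ge r$ if and only if $\hat\mu_n(\|z\|\ge r)\ge1$, it follows that $T\convP1$. By the homogeneity of $h$,
\[
S_n:=\hat\mu_n(hI_{\|z\|\ge T})=T^2\hat\sigma_{n,k}(h)\qquad\text{when }T>0,
\]
so it suffices to show that $S_n\convP\sigma(h)$.

Fix $0<\eps<1/2$ and define
\[
f=hI_{1<\|z\|\le1/\eps},\qquad
g=4I_{1-\eps\le\|z\|\le1+\eps}+\|z\|^2I_{\|z\|>1/\eps}.
\]
By \eqref{eq:radial} and \eqref{eq:h}, $f$ is a test function. Moreover,
\begin{equation}\label{eq:key}
\big|hI_{\|z\|\ge t}-f\big|\le g\qquad\text{whenever }|t-1|\le\eps,
\end{equation}
because the left side vanishes except on the shell $1-\eps\le\|z\|\le1+\eps$, where $|h|\le4$, and on $\|z\|>1/\eps$, where $|h|\le\|z\|^2$.

Integrate \eqref{eq:key} against $\hat\mu_n$ with $t=T$, and against $\mu$ with $t=1$. On the event $|T-1|\le\eps$, this gives
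\[
|S_n-\sigma(h)|\le|\hat\mu_n(f)-\mu(f)|+\hat\mu_n(g)+\mu(g).
\]
Therefore
\[
E\{|S_n-\sigma(h)|\wedge1\}\le\pr(|T-1|>\eps)+E|\hat\mu_n(f)-\mu(f)|+\mu_n(g)+\mu(g).
\]
The first two terms on the right tend to zero, by $T\convP1$ and \eqref{eq:lln}. Lemma~\ref{l:tail} with $u=b/\eps$ shows that, for large $n$,
\[
\mu_n(\|z\|^2I_{\|z\|>1/\eps})\le C\eps^{-2}\mu_n(\|z\|>1/\eps)\to C\eps^{\alpha-2}.
\]
The $\mu_n$-measure of the shell converges to its $\mu$-measure, so \eqref{eq:radial} yields
\[
\limsup_{n\to\infty}E\{|S_n-\sigma(h)|\wedge1\}
\le8\{(1-\eps)^{-\alpha}-(1+\eps)^{-\alpha}\}+\Big(C+\frac{\alpha}{\alpha-2}\Big)\eps^{\alpha-2}.
\]
Since $\alpha>2$, the right side tends to zero as $\eps\to0$. Thus $S_n\convP\sigma(h)$. \qed

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Bingham, N. H., Goldie, C. M. \& Teugels, J. L. (1987). \emph{Regular Variation}. Cambridge University Press.

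Cl\'emen\c{c}on, S., Huet, N. \& Sabourin, A. (2024). Regular variation in Hilbert spaces and principal component analysis for functional extremes. \emph{Stoch. Proces. Appl.} \textbf{174}. arXiv:2308.01023.

Daouia, A., Hachem, J. \& Stupfler, G. (2026). Extreme value inference for heterogeneous heavy-tailed data: A derandomization theory. TSE Working Paper 26-1727.

Das, B. \& Fasen-Hartmann, V. (2018). Risk contagion under regular variation and asymptotic tail independence. \emph{J. Mult. Anal.} \textbf{165}, 194--215.

Ghosh, S. \& Resnick, S. I. (2010). A discussion on mean excess plots. \emph{Stoch. Proces. Appl.} \textbf{120}, 1492--1517.

Hult, H. \& Lindskog, F. (2006). Regular variation for measures on metric spaces. \emph{Publ. Inst. Math. (Beograd)} \textbf{80}, 121--140.

Kim, M. \& Kokoszka, P. (2024). Extremal correlation coefficient for functional data. arXiv:2405.17318.

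Kulik, R. \& Soulier, P. (2020). \emph{Heavy-Tailed Time Series}. Springer.

Kulik, R., Soulier, P. \& Wintenberger, O. (2019). The tail empirical process of regularly varying functions of geometrically ergodic Markov chains. \emph{Stoch. Proces. Appl.} \textbf{129}, 4209--4238.

Resnick, S. I. (2007). \emph{Heavy-Tail Phenomena: Probabilistic and Statistical Modeling}. Springer.

Resnick, S. I. \& St\u{a}ric\u{a}, C. (1998). Tail index estimation for dependent data. \emph{Ann. Appl. Prob.} \textbf{8}, 1156--1183.

Stupfler, G. (2019). On a relationship between randomly and non-randomly thresholded empirical average excesses for heavy tails. \emph{Extremes} \textbf{22}, 749--769.

\endgroup
\end{document}
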